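\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\cP}{\mathcal{P}}

\title{\Large\bf Convexity in Production Games on Clutters:\\ Excluded Minors, Matroids, and Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear production games in which each player owns one distinct resource and the resource sets of the activities form a clutter, so that none contains another.
We prove that if the clutter has no delta (degenerate projective plane) as a minor, then the game is convex if and only if all activities can run at full capacity together.
Capacities, profits, and consumption rates may be arbitrary positive numbers.
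The deltas are exactly the excluded minors for this equivalence.
A characterization known for maximum flow games thus holds for every ideal clutter and every binary clutter.
The same proof covers multicommodity flows with costs, where each arc and each demand is a player.
For unit consumption rates and any clutter, convexity forces greedy dual prices and a unique optimal plan, and the full-capacity condition is equivalent to $3$-monotonicity.
For unit rates and unit profits, we characterize the orderings of the players that are realized by the capacities of a convex game.
All orderings are realized exactly when the activities are the circuits of a matroid.
Without a restriction on the clutter, recognizing convexity is strongly co-\textsf{NP}-complete.
\end{abstract}

\section{Introduction}

In a convex cooperative game, a player adds at least as much to a coalition as to any of its subcoalitions.
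Such games are well behaved: the Shapley value lies in the core~\cite{Shap71}, and profits can be shared so that nobody loses when new players join~\cite{Spru90}.
One would therefore like to read convexity off the optimization problem that generates a game.

For \emph{combinatorial optimization games}~\cite{DIN99}, this has mostly been done one family at a time.
Okamoto~\cite{Okam03} treated coloring and vertex cover games, and Koh and Sanit\`a~\cite{KS20} treated spanning tree games.
Kumabe and Maehara treated $b$-matching games on graphs~\cite{KM20b} and hypergraph matching games~\cite{KM20h}, where all capacities equal one.

The closest work is that of Xiao, Zhang, and Fang~\cite{XZF26} on the \emph{flow games} of Kalai and Zemel~\cite{KZ82}.
With one arc per player, they showed that convexity holds exactly when the source-to-sink paths never compete for capacity.
Their proof cancels cycles and exchanges subpaths, but their conclusion makes sense for any activities that draw on shared resources.
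This raises two questions.
For which systems of activities does convexity rule out competition?
What structure does convexity impose on the others?

We study these questions in the \emph{linear production games} of Owen~\cite{Owen75}, with one distinct resource per player.
We assume that the resource sets of the activities form a \emph{clutter}, as paths, cuts, trees, and cycles do.
Some such assumption is needed, since nested activities can represent every non-negative totally balanced game.

Our main result answers the first question for minor-closed classes.
If the clutter has no delta minor, then the game is convex if and only if all activities can run at full capacity together (Theorem~\ref{thm:main}).
The equivalence fails on every delta (Theorem~\ref{thm:minor}).
The deltas are the degenerate projective planes of Lehman's theory of nonideal clutters~\cite{Lehm90}, and neither ideal nor binary clutters have them as minors~\cite{AP18}.
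One theorem therefore settles convexity for packing $s$-$t$ paths, $s$-$t$ cuts, arborescences, $T$-joins, $T$-cuts, dicuts, dijoins, and odd cycles, with arbitrary positive data; see~\cite{Corn01} for these clutters.
Its proof also applies to multicommodity routing with costs and losses, to multicast trees, and to exchange along directed cycles.

We address the second question for \emph{packing games}, in which all consumption rates equal one.
Convexity forces a greedy rule to solve the dual program of every coalition, even when activities are nested (Theorem~\ref{thm:greedy}).
On every clutter, competition is absent exactly when the game is $3$-monotone (Theorem~\ref{thm:three}).
For unit profits, we characterize the clutters that admit convex capacities (Theorem~\ref{thm:order}).
They include both the funnel networks of~\cite{XZF26,MMNS20} and the circuits of every matroid.
For matroids we find the exact capacity conditions (Theorem~\ref{thm:matroid}).
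Finally, recognition is polynomial for explicitly listed delta-free clutters and strongly co-\textsf{NP}-complete in general (Theorems~\ref{thm:algorithm} and~\ref{thm:hard}).

Section~\ref{sec:prelim} fixes the model.
Section~\ref{sec:main} contains the characterizations and the complexity results.
Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Cooperative Game Theory}

A \emph{game} on a finite player set $E$ is a function $\gamma:2^E\to\mathbb{R}$ with $\gamma(\emptyset)=0$.
It is \emph{convex} if
\[
\gamma(S\cup T)+\gamma(S\cap T)\ge\gamma(S)+\gamma(T)\qquad\text{for all }S,T\subseteq E.
\]
For $\emptyset\ne A\subseteq S$, define the difference
\[
\partial_A\gamma(S)=\sum_{X\subseteq A}(-1)^{|X|}\gamma(S\setminus X).
\]
Convexity is equivalent to $\partial_A\gamma(S)\ge0$ whenever $|A|=2$.
The game is \emph{$3$-monotone} if this holds whenever $|A|\in\{2,3\}$.

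For nonempty $T$, the \emph{unanimity game} $\zeta_T$ equals one on supersets of $T$ and zero elsewhere.
The difference $\partial_A\zeta_T(S)$ equals one if $A\subseteq T\subseteq S$, and zero otherwise.
The coordinates of a game in the basis of unanimity games are its \emph{Harsanyi dividends}.
Non-negative dividends therefore imply $3$-monotonicity, and hence convexity.
For a vector $x$ indexed by players, we write $x(S)=\sum_{e\in S}x(e)$.

\subsection{Clutters}

A \emph{clutter} on $E$ is a family $\cP$ of subsets, none of which contains another.
Let $\cP_S=\{P\in\cP:P\subseteq S\}$.
For $X\subseteq S\subseteq E$, the minimal sets in $\{P\cap X:P\in\cP_S\}$ form a clutter on $X$, called a \emph{minor} of $\cP$.
A minor of a minor is again a minor.

A \emph{delta} is a clutter on elements $j,g_1,\dots,g_r$, where $r\ge2$, with members
\begin{equation}\label{eq:delta}
\{j,g_1\},\ \dots,\ \{j,g_r\},\ \{g_1,\dots,g_r\}.
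\end{equation}
For $r=2$ this is a triangle.
A clutter is \emph{delta-free} if no minor is a delta.
It is \emph{cancellative}~\cite{FF84} if $P\cup F=P\cup F'$ implies $F=F'$ for all members $P,F,F'$.
The latter property passes to arbitrary subfamilies.

\subsection{Production Games}

Let $\cP$ be a clutter of nonempty subsets of $E$, called \emph{activities}.
Player $e$ owns $c(e)>0$ units of a resource, also denoted by $e$.
One unit of activity $P$ earns $w(P)>0$ and consumes $a_{eP}>0$ units of each $e\in P$.
Set $a_{eP}=0$ for $e\notin P$.
The \emph{production game} on $\cP$ is given by the dual pair of programs
\begin{align}
\gamma(S)&=\max\Big\{\sum_{P\in\cP_S}w(P)z_P:\ \sum_{P\in\cP_S}a_{eP}z_P\le c(e)\ \ \forall e\in S,\ \ z\ge0\Big\}\label{eq:primal}\\
&=\min\Big\{\sum_{e\in S}c(e)y(e):\ \sum_{e\in P}a_{eP}y(e)\ge w(P)\ \ \forall P\in\cP_S,\ \ y\ge0\Big\}.\label{eq:dual}
\end{align}
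We call $z$ a \emph{plan} and $y$ a vector of \emph{prices}.
The game is a \emph{packing game} if $a_{eP}=1$ for all $e\in P$.
A flow game with one arc per player is the unit-profit packing game on the $s$-$t$ paths.

The \emph{capacity} of an activity is $u(P)=\min_{e\in P}c(e)/a_{eP}$.
Fix a \emph{bottleneck} $b(P)\in P$ attaining this minimum.
A resource is \emph{private} if it belongs to exactly one activity.
The function $\gamma$ is monotone.
Since $\cP$ is a clutter, $\gamma(P)=w(P)u(P)>0$, and $\gamma$ vanishes on proper subsets of $P$.

\begin{definition}[Sufficient and critical coalitions]
A coalition $S$ is \emph{sufficient} if the plan $z_P=u(P)$, $P\in\cP_S$, is feasible.
It is \emph{critical} if it is not sufficient but all its proper subsets are.
\end{definition}

\begin{lemma}\label{lem:basic}
Let $\sigma=\sum_{P\in\cP}\gamma(P)\zeta_P$.
\begin{enumerate}[(i)]
\item Subsets of sufficient coalitions are sufficient.
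\item We have $\gamma(S)\le\sigma(S)$, with equality if and only if $S$ is sufficient.
\item If $P\ne Q$ are activities and $b(Q)\in P$, then $P\cup Q$ is not sufficient.
\end{enumerate}
\end{lemma}

\begin{proof}
Dropping activities preserves feasibility, which gives (i).
Feasible plans satisfy $z_P\le u(P)$ and profits are positive, which gives (ii).
At full capacity, $Q$ exhausts $b(Q)$ and leaves none of it for $P$, which gives (iii).
\end{proof}

\section{Characterizing Convex Production Games}
\label{sec:main}

We begin by locating a delta minor inside each critical coalition of a convex game.
This yields the main characterization.
We then turn to packing games on arbitrary clutters, and finally to recognition.

\subsection{Necessary Properties}

Let $S$ be critical, and put $\varepsilon=\sigma(S)-\gamma(S)>0$.
By Lemma~\ref{lem:basic}, we have $\gamma=\sigma-\varepsilon\zeta_S$ on the subsets of $S$.
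Consequently,
\begin{equation}\label{eq:critical}
\partial_A\gamma(S)=\sum_{P\in\cP_S:\,A\subseteq P}\gamma(P)-\varepsilon
\qquad\text{for }\emptyset\ne A\subseteq S.
\end{equation}

\begin{proposition}[Covered pairs and shared bottlenecks]\label{prop:critical}
If $\gamma$ is convex, then every critical coalition $S$ has the following properties.
\begin{enumerate}[(a)]
\item Any two distinct players of $S$ lie in a common activity of $\cP_S$.
\item There are distinct $P,Q\in\cP_S$ with $b(Q)\in P$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $|A|=2$, the left side of~\eqref{eq:critical} is non-negative.
The sum on the right is therefore nonempty, proving (a).

For (b), we use the summation argument of~\cite[Proposition~5]{XZF26}.
Suppose that (b) fails.
Write $\cP_S=\{P_1,\dots,P_m\}$ and $U_i=P_1\cup\dots\cup P_i$, with $U_0=\emptyset$.
The set $P_i\cap U_{i-1}$ misses $b(P_i)$ and so has value zero.
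Convexity gives $\gamma(U_i)\ge\gamma(U_{i-1})+\gamma(P_i)$.
Hence $\gamma(S)\ge\gamma(U_m)\ge\sigma(S)$, contrary to $\varepsilon>0$.
\end{proof}

\begin{proposition}[Delta obstruction]\label{prop:delta}
If some critical coalition $S$ satisfies (a) and (b), then $\cP$ has a delta minor and is not cancellative.
\end{proposition}

\begin{proof}
We partition $\cP_S$ into classes and read the minor off this partition.
For $P,Q\in\cP_S$, write $P\sim Q$ if $P\cup Q\ne S$.
Since proper subsets of $S$ are sufficient, Lemma~\ref{lem:basic}(iii) gives
\begin{equation}\label{eq:close}
P\sim Q\text{ and }P\ne Q\quad\Longrightarrow\quad b(Q)\notin P.
\end{equation}
By (b), the clutter $\cP_S$ has at least two members.
Thus none equals $S$, and $\sim$ is reflexive.
If $P,Q,R$ are distinct and $P\sim Q\sim R$, then $b(Q)\notin P\cup R$ by~\eqref{eq:close}, so $P\sim R$.
Hence $\sim$ is an equivalence relation.
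By (b) and~\eqref{eq:close}, it has at least two classes.

\emph{Case 1: some class $\{F_1,\dots,F_r\}$ has $r\ge2$.}
Put $g_i=b(F_i)$.
By~\eqref{eq:close}, $g_i\notin F_k$ for $k\ne i$, so these elements are distinct.
Any $R\in\cP_S$ outside the class satisfies $R\cup F_k=S$ for every $k$.
As $r\ge2$, it contains all of $g_1,\dots,g_r$.

Fix an activity $P\in\cP_S$ outside the class and an element $j\in S\setminus P$.
Then $j$ differs from every $g_i$ and belongs to every $F_i$.
For $X=\{j,g_1,\dots,g_r\}$, we obtain
\[
F_i\cap X=\{j,g_i\},\qquad P\cap X=\{g_1,\dots,g_r\}.
\]
Every other activity of $\cP_S$ contains $P\cap X$.
The minor on $X$ is therefore the delta~\eqref{eq:delta}.
Moreover, $P\cup F_1=P\cup F_2$.

\emph{Case 2: every class is a singleton.}
The sets $S\setminus P$, $P\in\cP_S$, are then nonempty and pairwise disjoint.
Choose distinct $P_1,P_2\in\cP_S$ and elements $x_i\in S\setminus P_i$.
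By (a), some $P_3\in\cP_S$ contains $x_1$ and $x_2$, so it differs from $P_1$ and $P_2$.
Choose $x_3\in S\setminus P_3$ and put $X=\{x_1,x_2,x_3\}$.
Then $P_i\cap X=X\setminus\{x_i\}$, and every other activity of $\cP_S$ contains $X$.
The minor on $X$ is a triangle.
Moreover, $P_3\cup P_1=P_3\cup P_2$.
\end{proof}

\subsection{Structural Characterizations}

Conditions (ii)--(v) below extend those given for flow games in~\cite{XZF26}.
They are equivalent on every clutter.
The hypothesis on $\cP$ is needed only to derive them from convexity.

\begin{theorem}\label{thm:main}
Let $\gamma$ be a production game on a clutter $\cP$ that is delta-free or cancellative.
The following statements are equivalent:
\begin{enumerate}[(i)]
\item \textbf{Convexity}: The game $\gamma$ is convex.
\item \textbf{Capacity Sufficiency}: $\sum_{P\in\cP}a_{eP}u(P)\le c(e)$ for every $e\in E$.
\item \textbf{Box Structure}: The feasible plans of $E$ form the box $\prod_{P\in\cP}[0,u(P)]$.
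\item \textbf{Harsanyi Dividends}: $\gamma=\sum_{P\in\cP}w(P)u(P)\zeta_P$.
\item \textbf{Private Prices}: Some optimal price vector of $E$ is supported on private resources.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) $\Rightarrow$ (ii):
If $E$ is not sufficient, it contains a critical coalition.
Propositions~\ref{prop:critical} and~\ref{prop:delta} then contradict the hypothesis on $\cP$.

(ii) $\Rightarrow$ (iv) $\Rightarrow$ (i):
Lemma~\ref{lem:basic} gives $\gamma=\sigma$, whose dividends are non-negative.

(ii) $\Leftrightarrow$ (iii):
The feasible set lies in the box and is closed downward within it.
Condition (ii) says that it contains the top corner.

(ii) $\Rightarrow$ (v):
By Lemma~\ref{lem:basic}, every $b(P)$ is private.
Give it the price $w(P)/a_{b(P),P}$, and give all other resources price zero.
These prices are feasible and cost $\sigma(E)=\gamma(E)$.

(v) $\Rightarrow$ (ii):
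If $y$ is optimal and supported on private resources, then
\[
\gamma(E)=\sum_{P\in\cP}\sum_{e\in P}c(e)y(e)\ge\sum_{P\in\cP}u(P)\sum_{e\in P}a_{eP}y(e)\ge\sigma(E).
\]
Thus $E$ is sufficient.
\end{proof}

In these convex games, the Shapley value of $e$ is $\sum_{P\ni e}w(P)u(P)/|P|$, by (iv).
We next show that no larger minor-closed class admits the same characterization.

\begin{theorem}[Excluded minors]\label{thm:minor}
For a clutter $\cP$ of nonempty sets, the following statements are equivalent, where only minors with nonempty members are considered:
\begin{enumerate}[(i)]
\item The clutter $\cP$ is delta-free.
\item Every convex production game on a minor of $\cP$ satisfies capacity sufficiency.
\item Every convex unit-profit packing game on a minor of $\cP$ satisfies capacity sufficiency.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:main} gives (i) $\Rightarrow$ (ii), and (ii) contains (iii).
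It remains to give a counterexample on each delta~\eqref{eq:delta}.
Let $G=\{g_1,\dots,g_r\}$, $c(g_i)=1$, and $c(j)=r$.
Capacity sufficiency fails at $g_1$.
If $j\in S$, then $\gamma(S)=|S\cap G|$, since the activities $\{j,g_i\}$ fit together and $G$ meets every activity.
If $j\notin S$, then $\gamma(S)=\zeta_G(S)$.
Hence
\[
\gamma=\sum_{i=1}^r\zeta_{\{j,g_i\}}+\zeta_G-\zeta_{G\cup\{j\}}.
\]
Every pair of players lies in an activity.
Whenever the last term contributes $-1$ to a second difference, another term therefore contributes $+1$.
So $\gamma$ is convex.
\end{proof}

The cancellative case allows us to discard unprofitable or inadmissible routes, an operation that can create delta minors.

\begin{corollary}[Network models]\label{cor:network}
The equivalences of Theorem~\ref{thm:main} hold, with arbitrary positive $a$, $c$, and $w$, for every subfamily of each of the following clutters.
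\begin{enumerate}[(i)]
\item \textbf{Multicommodity routing}: The players are the arcs of a directed or undirected network and the commodities. The resource of commodity $k$ is its demand. An activity consists of $k$ and a simple $s_k$-$t_k$ path. For a single commodity, the demand player may be omitted.
\item \textbf{Multicast}: The players are the arcs of a digraph. The activities are the minimal arborescences from a fixed root that reach a fixed nonempty set of other vertices.
\item \textbf{Exchange}: The players are the arcs of a digraph. The activities are its simple directed cycles.
\end{enumerate}
\end{corollary}

\begin{proof}
We verify that these clutters are cancellative.
Suppose that $P\cup F=P\cup F'$ with $F\ne F'$.
Then $F\triangle F'\subseteq P$.

In (i), $P$ contains at most one demand player, so $F$ and $F'$ serve the same commodity.
Ignoring directions, $F\triangle F'$ is then a nonempty arc set with all degrees even.
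It contains a cycle, whereas a simple path does not.

In (ii), tracing back from the terminals shows that $F$ and $F'$ enter some vertex by different arcs.
Both arcs lie in $P$, which is impossible.

In (iii), $F$ and $F'$ share an arc, since otherwise $P$ contains both cycles.
They therefore leave some common vertex by different arcs.
Both arcs lie in $P$, which is again impossible.
\end{proof}

In (i), the profits can record revenue net of routing costs, and the rates can record losses along a path.

\subsection{Polyhedral Properties of Packing Games}

We now allow delta minors and restrict attention to packing games.
For a linear order $\prec$ on $E$, let $b(P)$ be the first element of $P$, and define
\[
B(S)=\{b(P):P\in\cP_S\},\qquad S_{\succeq e}=\{f\in S:f\succeq e\},\qquad S_{\succ e}=S_{\succeq e}\setminus\{e\}.
\]
An activity $P\in\cP_S$ is \emph{fundamental in $S$} if $P\cap B(S)=\{b(P)\}$.
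The order is \emph{compatible} with $c$ if $c$ is nondecreasing along it.
In that case $b(P)$ is a bottleneck.
Throughout this subsection, we fix a compatible order.

Marginal vectors of a convex game lie in its core~\cite{Edmo70,Shap71}, but a core allocation need not come from dual prices.
The next result shows that the marginal vector for decreasing capacities always does.
It alone does not require $\cP$ to be a clutter.

\begin{theorem}[Greedy prices]\label{thm:greedy}
Let $\gamma$ be a convex packing game on any family $\cP$ of nonempty sets.
For every coalition $S$, the prices
\[
y_S(e)=\frac{\gamma(S_{\succeq e})-\gamma(S_{\succ e})}{c(e)},\qquad e\in S,
\]
are optimal for~\eqref{eq:dual}.
They are nondecreasing in $S$ and satisfy
\begin{equation}\label{eq:greedy}
y_S(e)=\max\big(\{0\}\cup\{w(P)-y_S(P\setminus\{e\}):P\in\cP_S,\ b(P)=e\}\big).
\end{equation}
In particular, they are integral whenever $w$ is integral.
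\end{theorem}

\begin{proof}
The prices are non-negative, and their cost telescopes to $\gamma(S)$.
Convexity makes them nondecreasing in $S$.
For optimality, it thus suffices to prove $y_P(P)\ge w(P)$ for each activity $P$.

Write $P=\{e_1\prec\dots\prec e_p\}$, $c_i=c(e_i)$, and $T_i=\{e_i,\dots,e_p\}$.
For $i\ge2$, put $\lambda_i=1/c_{i-1}-1/c_i\ge0$.
Summation by parts gives
\[
y_P(P)=\frac{\gamma(P)}{c_1}-\sum_{i=2}^p\lambda_i\gamma(T_i).
\]
Let $z^i$ be an optimal plan of $T_i$, and let $\mathbf{1}_P$ be the plan running one unit of $P$.
The plan $c_1(\mathbf{1}_P+\sum_{i\ge2}\lambda_iz^i)$ uses at most
\[
c_1\Big(1+c_k\sum_{i=2}^k\lambda_i\Big)=c_1\Big(1+\frac{c_k}{c_1}-1\Big)=c_k
\]
units of $e_k$.
It is therefore feasible for the coalition $P$, so $\gamma(P)/c_1\ge w(P)+\sum_{i\ge2}\lambda_i\gamma(T_i)$.
This proves $y_P(P)\ge w(P)$.

Finally, let $T=S_{\succeq e}$.
The restriction of $y_S$ to $T$ is the optimal vector $y_T$, so its coordinate at $e$ cannot be lowered without losing feasibility.
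The activities of $\cP_T$ through $e$ are exactly those of $\cP_S$ with first element $e$.
This gives~\eqref{eq:greedy}.
\end{proof}

Thus the payoffs $c(e)y_S(e)$ form a population monotonic allocation scheme in the sense of~\cite{Spru90}, supported by dual prices.
We now return to clutters, where the primal solution is determined as well.

\begin{proposition}[Unique optimal plan]\label{prop:unique}
Let $\gamma$ be a convex packing game on a clutter, and let $S\subseteq E$.
Then
\begin{equation}\label{eq:prices}
y_S(e)=\max\big(\{0\}\cup\{w(P):P\in\cP_S,\ b(P)=e\}\big).
\end{equation}
Each $e\in B(S)$ lies in exactly one activity fundamental in $S$.
The unique optimal plan of $S$ runs the fundamental activities at full capacity and uses no others.
\end{proposition}

\begin{proof}
If $P\in\cP_S$ and $b(P)=e$, then $y_S(e)\ge y_P(e)=w(P)$.
Together with~\eqref{eq:greedy}, this proves~\eqref{eq:prices}.
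In particular, the support of $y_S$ is $B(S)$.

We apply complementary slackness to an arbitrary optimal plan $z$.
If $z_P>0$, then $y_S(P)=w(P)$.
Hence $P$ is fundamental and $y_S(b(P))=w(P)$.
Each $e\in B(S)$ is exhausted, so it lies in such an activity $P$, with $b(P)=e$.

Suppose that another fundamental activity $Q$ contains $e$.
Then $B(P\cup Q)=\{e\}$, and
\[
\gamma(P\cup Q)=c(e)y_{P\cup Q}(e)\le c(e)y_S(e)=\gamma(P).
\]
This contradicts convexity, since $\gamma(Q)>0=\gamma(P\cap Q)$.
Thus $P$ is unique and $z_P=c(e)=u(P)$.
\end{proof}

For integer capacities, let $\gamma^{\mathbb{Z}}$ be the game obtained by requiring integer plans.
If $\gamma$ is convex, then $\gamma^{\mathbb{Z}}=\gamma$ by Proposition~\ref{prop:unique}.
Conversely, suppose that $\gamma^{\mathbb{Z}}$ is convex, and let $\bar y(e)$ be the right side of~\eqref{eq:prices}.
When $e$ joins $S_{\succ e}$, it completes each $P\in\cP_S$ with $b(P)=e$, so it contributes at least $c(e)\bar y(e)$.
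As $\bar y$ is dual feasible, $\gamma^{\mathbb{Z}}(S)\ge\gamma(S)$.
Hence, on any clutter, the two games coincide as soon as either is convex.

\begin{theorem}[Third differences]\label{thm:three}
For a packing game on any clutter, the following statements are equivalent:
\begin{enumerate}[(i)]
\item The game is $3$-monotone.
\item Capacity sufficiency holds.
\item All Harsanyi dividends are non-negative.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:basic} gives (ii) $\Rightarrow$ (iii), and (iii) $\Rightarrow$ (i) holds for every game.
Suppose that (i) holds and some coalition $S$ is critical.
By Proposition~\ref{prop:unique}, $\varepsilon=\sigma(S)-\gamma(S)$ is the sum of $\gamma(P)$ over the nonfundamental activities of $\cP_S$.
Choose one such activity $P$.
It contains distinct elements $g,g'\in B(S)$.
Also $P\ne S$, because a single activity is a sufficient coalition.

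Choose $j\in S\setminus P$ and put $A=\{g,g',j\}$.
Neither $P$ nor any fundamental activity contains $A$.
Equation~\eqref{eq:critical} gives $\partial_A\gamma(S)\le-\gamma(P)<0$, a contradiction.
\end{proof}

\subsection{Funnel Orders and Matroids}

In this subsection, $\gamma$ is a unit-profit packing game on a clutter.
Since $B(S)$ meets every activity of $\cP_S$, every order satisfies
\begin{equation}\label{eq:cover}
\gamma(S)\le c(B(S)).
\end{equation}
We determine which clutters admit convex capacities.
The second condition below is an analogue of the modular cut condition for matroid extensions~\cite{Crap65}.

\begin{definition}[Funnel order]
A linear order on $E$ is a \emph{funnel order} of $\cP$ if, for all $S,T\subseteq E$:
\begin{enumerate}[(F1)]
\item every element of $B(S)$ lies in an activity fundamental in $S$;
\item if $B(S\cup T)=B(S)\cup B(T)$, then $B(S\cap T)=B(S)\cap B(T)$.
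\end{enumerate}
\end{definition}

Capacities are \emph{superincreasing} along $\prec$ if $c(f)\ge\sum_{e\prec f}c(e)$ for every $f$.

\begin{theorem}\label{thm:order}
For a clutter $\cP$ and a linear order $\prec$, the following statements about the unit-profit packing game are equivalent:
\begin{enumerate}[(i)]
\item The game is convex for some capacities compatible with $\prec$.
\item The order $\prec$ is a funnel order.
\item The game is convex for all capacities superincreasing along $\prec$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $S,T\subseteq E$, define the disjoint sets
\[
M=B(S\cup T)\setminus(B(S)\cup B(T)),\qquad N=(B(S)\cap B(T))\setminus B(S\cap T).
\]
Since $B$ is monotone,
\begin{equation}\label{eq:exchange}
c(B(S\cup T))+c(B(S\cap T))-c(B(S))-c(B(T))=c(M)-c(N).
\end{equation}

(i) $\Rightarrow$ (ii):
Proposition~\ref{prop:unique} gives (F1) and $\gamma(S)=c(B(S))$.
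By convexity and~\eqref{eq:exchange}, $M=\emptyset$ implies $N=\emptyset$.
This is (F2).

(ii) $\Rightarrow$ (iii):
For each $e\in B(S)$, run one fundamental activity through $e$ at level $c(e)$.
Each resource in $B(S)$ is used by exactly one of these activities.
Any other resource $f$ has load at most $\sum_{e\prec f}c(e)\le c(f)$.
Thus equality holds in~\eqref{eq:cover} for every coalition.

It remains to show $c(M)\ge c(N)$.
Assume that $N\ne\emptyset$, and let $k$ be its last element.
For every $X\subseteq E$, we have $B(X_{\succeq k})=B(X)_{\succeq k}$.
Applying (F2) to $S_{\succeq k}$ and $T_{\succeq k}$ therefore gives an element $g\in M$ with $g\succ k$.
Hence $c(M)\ge c(g)\ge c(N)$.

(iii) $\Rightarrow$ (i):
Take the capacities $1,2,4,\dots$ along $\prec$.
\end{proof}

If each activity has a private resource, placing one from each activity first gives a funnel order.
By Theorems~\ref{thm:main} and~\ref{thm:order}, no other delta-free clutter has a funnel order.
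For paths, this recovers the private-arc property of funnel networks~\cite{XZF26}.
Matroids give examples of a different kind.

For a basis $I$ of a matroid and $e\notin I$, let $C(I,e)$ be the unique circuit in $I\cup\{e\}$.
As usual, $e$ is \emph{externally active} if it is the first element of $C(I,e)$.
Let $\mathrm{Ext}(I)$ be the set of these elements.

\begin{theorem}[Matroids]\label{thm:matroid}
Let $\cP$ be a clutter of nonempty sets.
\begin{enumerate}[(i)]
\item Suppose that $\cP$ is the set of circuits of a matroid and that $\prec$ is compatible with $c$. The unit-profit packing game is convex if and only if
\begin{equation}\label{eq:matroid}
\sum_{e\in\mathrm{Ext}(I):\,f\in C(I,e)}c(e)\le c(f)\qquad\text{for every basis $I$ and every }f\in I.
\end{equation}
\item Every linear order is a funnel order of $\cP$ if and only if $\cP$ is the set of circuits of a matroid.
\end{enumerate}
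\end{theorem}

\begin{proof}
(i)
The set $B(S)$ consists of the elements of $S$ spanned by later elements of $S$.
Thus $J=S\setminus B(S)$ is the maximum-weight basis of $S$ found by the greedy algorithm.
Each $e\in B(S)$ is the first element of the circuit in $J\cup\{e\}$.

Suppose that $\gamma$ is convex.
Given a basis $I$, put $S=I\cup\mathrm{Ext}(I)$.
Then $\mathrm{Ext}(I)\subseteq B(S)$, and both sets have size $|S|-|I|$.
The circuits $C(I,e)$, $e\in\mathrm{Ext}(I)$, are therefore fundamental in $S$.
Feasibility of the plan in Proposition~\ref{prop:unique} gives~\eqref{eq:matroid}.

Conversely, assume~\eqref{eq:matroid} and fix $S$.
Extend $J$ to a basis $I$ of the matroid.
Each $e\in B(S)$ is externally active, and $C(I,e)\subseteq J\cup\{e\}$.
By~\eqref{eq:matroid}, these circuits can run together at levels $c(e)$.
With~\eqref{eq:cover}, this gives
\[
\gamma(S)=c(S)-\max\{c(X):X\subseteq S\text{ independent}\}.
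\]
The weighted rank function of a matroid is submodular~\cite{Schr03}, so $\gamma$ is convex.

(ii)
Superincreasing capacities satisfy~\eqref{eq:matroid}.
By (i) and Theorem~\ref{thm:order}, every order of a matroid is a funnel order.
Conversely, suppose that every order is a funnel order.
Let $P\ne Q$ be activities and $e\in P\cap Q$.
Put $e$ first and choose superincreasing capacities, so that $\gamma$ is convex.
By Proposition~\ref{prop:unique}, $P$ and $Q$ are not both fundamental in $P\cup Q$.
Thus some activity in $P\cup Q$ has a first element other than $e$, and this activity avoids $e$.
This is the circuit elimination axiom.
\end{proof}

\subsection{Recognizing Convex Production Games}

All numerical data are now rational.
Delta minors can be detected in polynomial time~\cite{ACP18}, but our test does not need to search for them in advance.

\begin{theorem}\label{thm:algorithm}
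\begin{enumerate}[(i)]
\item For a production game on an explicitly listed clutter, one can in polynomial time either decide convexity or exhibit a delta minor. On delta-free or cancellative clutters, convexity is always decided.
\item Consider multicommodity routing as in Corollary~\ref{cor:network}, with unit rates, non-negative arc costs, and revenue $r_k$ per unit of commodity $k$. Convexity of the maximum net revenue game can be decided in time polynomial in the size of the network data.
\end{enumerate}
\end{theorem}

\begin{proof}
(i)
If $E$ is sufficient, answer \textsc{Yes}.
Otherwise, scan the players once, deleting a player whenever the remaining coalition is still not sufficient.
By Lemma~\ref{lem:basic}(i), the result is a critical coalition.
If it violates (a) or (b) of Proposition~\ref{prop:critical}, answer \textsc{No}.
Otherwise, the proof of Proposition~\ref{prop:delta} constructs a delta minor and shows that $\cP$ is not cancellative.

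(ii)
The activities of commodity $k$ come from its paths of cost less than $r_k$, since other paths are never needed.
In a convex instance, each activity has a private bottleneck by Corollary~\ref{cor:network} and Lemma~\ref{lem:basic}.
There are then at most $|E|$ activities.
Yen's algorithm~\cite{Yen71} lists the $|E|+1$ cheapest simple paths of each commodity, or all of them if there are fewer, in polynomial time.
If more than $|E|$ activities appear, answer \textsc{No}.
Otherwise all activities are known, and we test capacity sufficiency.
\end{proof}

\begin{theorem}\label{thm:hard}
Deciding convexity of a production game on an explicitly listed clutter is co-\textsf{NP}-complete.
This holds even for unit-profit packing games whose capacities take four polynomially bounded integer values.
\end{theorem}

\begin{proof}
A negative second difference can be verified by solving four linear programs, so the problem is in co-\textsf{NP}.
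Given a \textsc{3-Sat} formula with $n\ge1$ variables and $m$ clauses, we construct a game that is convex exactly when the formula is unsatisfiable.

\emph{Construction.}
The \emph{heavy} players are $i$, $j$, and one player $x_\ell$ for each literal $\ell$.
Each has capacity $L=8m+2n+1$.
All other players are \emph{light}.
Each clause and each variable has a \emph{gadget}, which is a list of sets called \emph{blocks}.
\begin{itemize}
\item A clause $C$ with literals $\ell_1,\ell_2,\ell_3$ has light players $g_{C,0},\dots,g_{C,3}$ of capacities $1,1,2,4$. Its blocks are
\[
Z_0=\{g_{C,0},j\},\qquad Z_t=\{g_{C,t},x_{\ell_t}\}\quad(t=1,2,3),\qquad Z_4=\{i\}.
\]
\item A variable $v$ has light players $h_v,h'_v$ of capacity one. Its blocks are
\[
Z_0=\{h_v,j\},\qquad Z_1=\{h'_v,j\},\qquad Z_2=\{i,x_v,x_{\neg v}\}.
\]
\end{itemize}
The union of any two distinct blocks of one gadget is an activity.
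Let $H$ consist of all players $g_{C,0}$, $h_v$, and $h'_v$.
Add a light player $k$ of capacity one and two further activities
\[
P=\{k,i\}\cup H,\qquad Q=\{k,j\}.
\]
The activities form a clutter.
Within a gadget, every block has an element lying in no other block.
Every gadget activity contains a light player used by no other gadget.
It also contains $j$ or some $g_{C,t}$ with $t\ge1$, so it is not contained in $P$, and clearly not in $Q$.
Finally, $P$ and $Q$ are incomparable and are the only activities containing $k$.

\emph{Coalition values.}
In a gadget $G$, each block $Z_t$ except the last has exactly one light player.
Call its capacity $\kappa_t$, and note that $\kappa_t\ge\kappa_0+\dots+\kappa_{t-1}$.
Among the blocks contained in a coalition $S$, call the one of highest index the \emph{top} block.
Let $\varphi_G(S)$ be the sum of $\kappa_t$ over the other blocks contained in $S$.
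If $N_t(S)$ counts the blocks of index at least $t$ contained in $S$, then
\[
\varphi_G=\sum_t(\kappa_t-\kappa_{t-1})\max\{N_t-1,0\},
\]
where $\kappa_{-1}=0$ and the sum omits the last index.
Each $N_t$ is a sum of unanimity games.
A nondecreasing convex function of a monotone supermodular function is supermodular, so $\varphi_G$ is convex.

We claim that
\begin{equation}\label{eq:reduction}
\gamma=\sum_G\varphi_G+\zeta_P+\zeta_Q-\zeta_{P\cup Q}.
\end{equation}
For the upper bound, take the light players of the non-top blocks in $S$, and add $k$ if $S$ contains $P$ or $Q$.
This set meets every activity of $\cP_S$, and its capacity is the right side of~\eqref{eq:reduction}.

For the lower bound, run the union of each non-top block $Z_t\subseteq S$ with the top block of its gadget at level $\kappa_t$.
This respects the light capacities.
If $Q\subseteq S$, also run one unit of $Q$.
If $P\subseteq S$ but $Q\not\subseteq S$, then $j\notin S$.
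No player of $H$ has been used in that case, so we can run one unit of $P$.
The levels sum to at most $L$, so the heavy capacities are respected too.

\emph{Second differences.}
By~\eqref{eq:reduction}, a pair $A$ can have $\partial_A\gamma(S)<0$ only if $A\subseteq P\cup Q\subseteq S$ and $A$ lies in neither $P$ nor $Q$.
Thus $A=\{j,p\}$ with $p\in H\cup\{i\}$.
For such $A$ and $S$,
\[
\partial_A\gamma(S)=\sum_G\partial_A\varphi_G(S)-1.
\]
Suppose that $p\in H$.
Then $S$ contains the block of $p$ and another block of the same gadget $G$.
The marginal contribution of $p$ to $\varphi_G$ is one in $S$ and zero in $S\setminus\{j\}$.
Hence $\partial_A\varphi_G(S)=1$ and $\partial_A\gamma(S)\ge0$.

Now let $A=\{i,j\}$.
The gadget of $v$ has value zero without $j$.
It contributes one if $x_v,x_{\neg v}\in S$, and zero otherwise.
In a clause gadget, the marginal contribution of $j$ in $S$ is one.
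In $S\setminus\{i\}$ it is one if $S$ contains one of $Z_1,Z_2,Z_3$, and zero otherwise.
This gadget thus contributes one if $S$ contains none of these three blocks, and zero otherwise.

Consequently, $\gamma$ is nonconvex exactly when some $S\supseteq P\cup Q$ contains a literal block of every clause and no pair $x_v,x_{\neg v}$.
Such a coalition exists if and only if the formula is satisfiable.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For production games on clutters with one distinct resource per player, competition between activities is compatible with convexity only in the presence of a delta minor.
This accounts for the flow game characterization and extends it to all ideal and binary clutters.
When deltas are present, convex packing games still have greedy prices and unique optimal plans, and matroids supply a large family of examples.
Unless \textsf{NP} equals co-\textsf{NP}, convexity on general clutters has no polynomially verifiable certificates.

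Two questions remain.
We do not know the complexity of deciding whether a clutter has a funnel order.
We also leave open multicommodity flow games without demand players, where three terminals joined by an undirected star already give a triangle.

\end{document}
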